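# Polynomial and Logarithmic Limits to Confounding-Robust Mediation Inference in Linear Models with Independent Mediator Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-Gaussian errors can sharpen mediation inference when the mediator is unconfounded. We ask how much precision they can supply when that assumption is withdrawn. In a linear mediation model with bounded covariates and bounded fourth moments, hidden variables may affect the two additive errors in any way, provided that a fraction at least $1-r$ of the mediator's residual variance is independent noise. Confidence intervals for a natural indirect effect must cover throughout this class. Their length is evaluated at unconfounded laws where treatment affects the mediator and the outcome error has a Gaussian component.

Let $r_*$ be the share of the mediator's residual variance outside its largest Gaussian component. No interval shrinks when $r>r_*$. For $r<r_*$, we prove matching upper and lower bounds in two nonparametric families. If the mediator error is a bounded variable plus Gaussian noise, then for almost every noise level and $r$ the optimal length is of order $n^{-1/(2k)}$. The integer $k$ is determined by the complex zeros of the moment generating function, and every positive integer occurs. If the mediator error is infinitely divisible and the outcome error is sub-Gaussian, the optimal length is of order $(\log n)^{-1/2}$, however small $r>0$ is. One interval, defined by test inversion, attains all these rates without knowledge of the error laws.

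**Keywords:** causal mediation; honest confidence intervals; infinite divisibility; lower bounds; sensitivity analysis

## 1 Introduction

In a linear mediation model, a natural indirect effect is the product of two slopes. Randomization protects the slope of the mediator on treatment. The slope of the outcome on the mediator remains exposed to unmeasured confounding. Imai et al. (2010) index this confounding by a residual correlation and calibrate it through the fractions of residual variance that a confounder explains.

Kim (2026) estimates the unknown error densities to improve on ordinary least squares (OLS), and extends that approach to the sensitivity curve. At each assumed correlation, the resulting intervals have length of order $n^{-1/2}$. The analyst must still supply the correlation, because the sensitivity model does not identify it. A natural next step is to let error shape constrain the confounding itself. We study how far this step can go when the variance-explained calibration is read with independent, rather than merely uncorrelated, mediator noise.

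Identification from non-Gaussianity goes back at least to Reiersøl (1950). The closest econometric result is that of Lewbel et al. (2024), for a triangular system with one linear confounder and mutually independent latent variables. Hoyer et al. (2008) allow several linear confounders, and Nath and Yuan (2026) recover latent slopes from higher-order cumulants. Tramontano et al. (2024) study graphical conditions for identification under nonlinear confounding. The device of splitting a regressor into an exogenous latent part and a confounded part is due to Ebbes et al. (2005), whose latent instrument is discrete. Here neither part has a specified law, and the confounded part may depend on the outcome error arbitrarily.

A second literature concerns the length of intervals with uniform coverage (Donoho, 1988; Low, 1997), recently including intervals after causal discovery (Zhao, 2026). Our rates have two analogues elsewhere. Moment matching produces slow polynomial rates in finite mixtures (Chen, 1995; Heinrich and Kahn, 2018). The stability of Cramér's decomposition theorem has an inverse square-root logarithmic rate (Sapogov, 1951; Maloshevskii, 1968). Separating convolution factors through the zeros of a transform is also an established idea (Linnik and Ostrovskii, 1977; Lane and Bates, 1987). To our knowledge, optimal interval lengths have not been determined for the confounding model considered here.

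This article makes three contributions. All concern length at unconfounded laws under the assumptions of Section 2.1, with a Gaussian component in the outcome error and a confounded share below an explicit threshold. First, we obtain the exact polynomial rate for normal location mixtures with bounded mixing law, outside a null set of noise levels and confounded shares. Second, we obtain the exact rate $(\log n)^{-1/2}$ for infinitely divisible mediator errors and sub-Gaussian outcome errors. This covers gamma, logistic and Student mediator errors with four moments. Third, we construct error laws whose optimal rate passes through $n^{-1/2},n^{-1/4},\ldots,n^{-1/(2m)}$ as the permitted confounding grows.

Section 2 gives the model, the interval and the bounds. Section 3 evaluates them for particular error laws, and Section 4 discusses their scope. The Supplementary Material contains the longer proofs.

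## 2 Confounding-robust inference and its limits

### 2.1 Model and preliminaries

We observe $n$ independent copies of $(X,T,M,Y)$, with binary treatment $T$. The law of $(T,X)$ is fixed, and $X$ has a known bound. Both arms have positive probability and a nonsingular covariance matrix for $X$. Following Kim (2026, Sections 4 and S8), in arm $T=t$ write

$$
M=m(t,X)+U,\qquad Y=q_t(X)+W,\qquad W=b_tU+E. \tag{1}
$$

The functions $m$ and $q_t$ are affine, and $\beta_2$ is the coefficient of treatment in $m$. The errors are centered and independent of $X$ within each arm, and $U$ has the same law in both arms. Put $v=\operatorname{Var}(U)$. Under treatment exchangeability and an outcome error $E$ that is unaffected by intervention on $M$, the natural indirect effect is $\delta_t=\beta_2b_t$. We fix $t$ and write $b=b_t$.

**Assumption 1 (Independent mediator noise).** Constants $r\in(0,1)$ and $K<\infty$ are given. In each arm, $v\ge1/K$, $\mathbb E(U^4+W^4)\le K$, and there are centered variables $A,C$ such that

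$$
U=A+C,\qquad A\perp\!\!\!\perp(C,E),\qquad \operatorname{Var}(C)\le rv. \tag{2}
$$

Thus $C$ and $E$ may be nonlinear functions of any number of hidden variables. The constant $r$ bounds the mediator's residual $R^2$. No bound is placed on the outcome's residual $R^2$. A *structure* is a choice of coefficients and latent laws satisfying (1) and Assumption 1.

Independence in (2) is an addition to Kim's sensitivity model, and some such addition is necessary. If $A$ only had to be uncorrelated with $(C,E)$, we could take $C$ to be the linear projection of $U$ on $E$. Every residual correlation in $[-\sqrt r,\sqrt r]$ would then be compatible with the data.

Fix $\alpha\in(0,1/2)$. An interval $I_n$ is *honest* if it covers $\delta_t$ with probability at least $1-\alpha$ under every structure. We evaluate its length at the following laws.

**Assumption 2 (Evaluation law).** Under $P_0$, the slope is $b^0$, the outcome error $V=W-b^0U$ is independent of $U$, $\beta_2\ne0$, and the two bounds involving $K$ hold strictly.

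For large $K$, this includes every law of Kim's primary model that has the stated design and $\beta_2\ne0$. We call $\varepsilon_n$ a *lower bound* at $P_0$ if every honest sequence satisfies

$$
\lim_{c\downarrow0}\ \limsup_{n\to\infty}P_0\{|I_n|<c\,\varepsilon_n\}\le2\alpha .
$$

It is the *exact rate* if, in addition, the interval of Section 2.3 has length $O_{P_0}(\varepsilon_n)$.

### 2.2 Gaussian components and zeros

Write $L_U(s)=\mathbb Ee^{sU}$, and similarly for other variables. A centered variable $U$ is *sub-Gaussian* if $L_U(x)\le e^{cx^2}$ for some $c$ and all real $x$. A variable has a *Gaussian component* if its law has a nondegenerate normal convolution factor. Throughout, $G$ is a standard normal variable independent of the other variables present.

Let $v_G$ be the supremum of the variances of the Gaussian components of $U$ under $P_0$, with $v_G=0$ if there are none. Define

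$$
r_*=1-v_G/v .
$$

An *$r$-split* is a representation of the law of $U$ as that of $A+C$, where $A,C$ are independent and centered and $\operatorname{Var}(C)\le rv$. If $L_U$ is entire, so are $L_A$ and $L_C$, because Jensen's inequality gives $1\le L_A,L_C\le L_U$ on the real line. In that case define

$$
\iota(A,C)=1+\min\{\operatorname{ord}_zL_C:\ L_A(z)=0\},\qquad
k(r)=\sup_{r\text{-splits}}\iota(A,C). \tag{3}
$$

Here $\operatorname{ord}_z$ is the multiplicity of $z$ as a zero, possibly $0$, and $\min\varnothing=\infty$. Let $k^\circ(r)\le k(r)$ be the same supremum over the splits in which $C$ has a Gaussian component.

The motivation for (3) is the factorization

$$
\mathbb Ee^{sU+i\omega W}=L_A(s+i\omega b)\,\mathbb Ee^{(s+i\omega b)C+i\omega E}.
$$

A zero $z$ of $L_A$ makes the observable left side vanish along the line $s=z-i\omega b$, which carries information about $b$. Each copy of the same zero in $L_C$ lets the confounding conceal one more order of a change in that line.

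### 2.3 An honest interval

For a candidate structure, calculate the residuals $(U_i,W_i)$ from its coefficients. Let $n_t$ be the size of arm $t$, let $\mathbb P_n$ be the empirical residual law in that arm, and let $Q$ be the law of $(U,W)$ that the candidate specifies.

For $\ell>0$, put $\chi_\ell(x)=\min\{1,(2\ell+1-|x|)_+\}$. For each integer $1\le R\le n$, take $\ell=(\log n)/(40R)$ and define three functions of the residual pair $(x,y)$:

$$
h_{R,1}=\min\{1,(|x|-\ell/2)_+\},\qquad
h_{R,2}=e^{2R|x|}\chi_\ell(x),\qquad
h_{R,3}=e^{sx+i\omega y}\chi_\ell(x).
$$

The last is regarded as an element of the Lebesgue space $L^2(\{s\in\mathbb C:|s|\le R\}\times[-1,1])$ in the variables $(s,\omega)$. Retain the candidate if it passes the following checks.

- **(C1)** $\big|\sum_i(1,T_i,X_i)U_i\big|+\big|\sum_{T_i=t}(1,X_i)W_i\big|<c_0\sqrt n$.
- **(C2)** $\mathcal W_1(\mathbb P_n,Q)<c_0n_t^{-1/3}$, where $\mathcal W_1$ is the Wasserstein distance.
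- **(C3)** $\|\mathbb P_nh_{R,j}-Qh_{R,j}\|^2<c_02^R(Q\|h_{R,j}\|^2+n^{-1})/n_t$ for all $R\le n$ and $j\le3$.

Let $\widehat I_n$ be the smallest closed interval containing $\beta_2b$ for every retained candidate. Report $\mathbb R$ if $n_t=0$, and otherwise report $\{0\}$ if none is retained.

**Proposition 1 (Attainable lengths).** There is a constant $c_0$, depending only on $\alpha$, $K$ and the bound on $X$, for which $\widehat I_n$ is honest for every $n$. At any $P_0$ satisfying Assumption 2:

(a) If $r<r_*$ and $V$ is sub-Gaussian, then $|\widehat I_n|=O_{P_0}\{(\log n)^{-1/2}\}$.

(b) If $L_U$ is entire and $k=k(r)<\infty$, then $|\widehat I_n|=O_{P_0}(n^{-1/(2k)})$. When $U$ is sub-Gaussian, $k(r)<\infty$ for every $r<r_*$.

Sections S1–S3 give the proof. The tail conditions concern only $P_0$. Coverage requires no moments beyond the fourth.

### 2.4 Lower bounds and exact rates

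**Proposition 2 (Lower bounds).** Suppose Assumption 2 holds and $V$ has a Gaussian component.

(a) The rate $n^{-1/2}$ is a lower bound. If $r>r_*$, the constant rate $1$ is a lower bound.

(b) Suppose $U=B+\sigma G$, where $\sigma>0$ and $L_B$ is entire of order less than two. Then $n^{-1/(2j)}$ is a lower bound for every positive integer $j\le k^\circ(r)$.

(c) If $U$ is infinitely divisible, then $(\log n)^{-1/2}$ is a lower bound for every $r\in(0,1)$.

Every bounded centered $B$ satisfies the condition in (b). Sections S4–S6 construct the confounded alternatives. They leave the joint law of $(X,T,M)$ unchanged, so knowing the mediator's error density would not remove the bounds.

**Proposition 3 (Exact rates).** Suppose Assumption 2 holds and $V$ has a Gaussian component.

(a) If $U$ is sub-Gaussian, all zeros of $L_U$ are simple and $r<r_*$, the exact rate is $n^{-1/2}$.

(b) Fix a centered $B$ with $L_B$ entire of order less than two, and let $U=B+\sigma G$. For Lebesgue-almost every $(\sigma,r)$ with $\sigma>0$ and $0<r<r_*$, the index $k=k(r)$ is finite and the exact rate is $n^{-1/(2k)}$.

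(c) If $U$ is infinitely divisible, $V$ is sub-Gaussian and $0<r<r_*$, the exact rate is $(\log n)^{-1/2}$.

*Proof.* In (a), $k(r)$ is finite and the factors of a split share no zero, so $k(r)=1$. Parts (a) and (c) now follow from Propositions 1 and 2.

In (b), $U$ is sub-Gaussian, so it remains to prove that $k=k^\circ$ almost everywhere. Regard both as functions of $(a,\varrho)=(\sigma^2,rv)$. Adding independent Gaussian noise of variance $\epsilon$ to $C$ changes no zeros. Hence, for small $\epsilon>0$,

$$
k(a-\epsilon,\varrho-\epsilon)\le k^\circ(a,\varrho)\le k(a,\varrho).
$$

Along each line of slope one, $k$ is therefore nondecreasing and takes countably many values. Equality $k^\circ=k$ can fail only at the left endpoint of a level interval, hence at countably many points of that line. The function $k$ is also nondecreasing in each coordinate, since Gaussian noise can instead be added to $A$. It is thus Lebesgue measurable, and Fubini's theorem shows that these endpoints form a null set. The change of variables from $(\sigma,r)$ is a diffeomorphism. ∎

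## 3 Illustrations

In this section, Assumption 2 holds and $V$ is sub-Gaussian with a Gaussian component. All four simulation error laws of Kim (2026) have these two properties.

### 3.1 Every polynomial order occurs

**Proposition 4 (Sums of binary items).** Let $U=\xi_1+\cdots+\xi_m+\sigma G$, where the $\xi_i$ are independent uniform signs and $\sigma>0$. If $rv\in(j-1,j)$ for some $j\in\{1,\ldots,m\}$, the exact rate is $n^{-1/(2j)}$. If $rv>m$, no honest interval shrinks.

*Proof.* We have $L_U(s)=e^{\sigma^2s^2/2}\cosh^m s$. With $y_l=(l-\tfrac12)\pi$,

$$
\cosh s=\prod_{l\ge1}(1+s^2/y_l^2),\qquad \sum_{l\ge1}2/y_l^2=1.
$$

For any split, Hadamard's factorization theorem and centering give

$$
L_C(s)=e^{\tau s^2/2}\prod_{l\ge1}(1+s^2/y_l^2)^{c_l},\qquad c_l\in\{0,\ldots,m\}.
$$

On the real line, $L_C\ge1$ and the product is at most $\cosh^m s$, so $\tau\ge0$. Therefore

$$
rv\ge\operatorname{Var}(C)=\tau+\sum_l2c_l/y_l^2\ge\min_lc_l .
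$$

If $rv<j\le m$, some $c_l$ is at most $j-1$. Then $iy_l$ is a zero of $L_A$, and $k(r)\le j$.

Conversely, if $rv>j-1$, let $C$ consist of $j-1$ signs and a small part of the Gaussian noise. This gives $k^\circ(r)\ge j$, and Propositions 1(b) and 2(b) apply. Finally, $rv>m$ implies $(1-r)v<\sigma^2\le v_G$, so Proposition 2(a) applies. ∎

With three items, one data distribution thus yields the rates $n^{-1/2}$, $n^{-1/4}$, $n^{-1/6}$ and $1$ as the sensitivity bound increases.

### 3.2 Standard error laws

**Table 1** Exact rates for $0<r<r_*$. The first three rows use the simulation densities of Kim (2026, Section 3.1).

| Mediator error | $r_*$ | Exact rate |
|---|---|---|
| Skew-normal | 0.929 | $n^{-1/2}$ |
| Asymmetric mixture | 0.950 | $n^{-1/2}$ |
| Symmetric bimodal mixture | 0.935 | $n^{-1/2}$ |
| Centered gamma | 1 | $(\log n)^{-1/2}$ |
| Logistic | 1 | $(\log n)^{-1/2}$ |
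| Student, more than four degrees of freedom | 1 | $(\log n)^{-1/2}$ |

For the two mixtures, $L_U=e^{p_1}+e^{p_2}$ with real quadratics satisfying $p_1'\not\equiv p_2'$. A multiple zero would solve $p_1'=p_2'$ and so be real, whereas $L_U$ is positive on the real line. For the skew-normal law, $L_U$ is a zero-free function times $\Phi(cs)$, where $\Phi$ is the normal distribution function and $c\ne0$. Its zeros are simple because $\Phi'$ never vanishes.

Before standardization, these three laws have Gaussian components of variances $1/37$, $0.35^2$ and $0.45^2$. The inequality $|L_U(i\omega)|\le e^{-v_G\omega^2/2}$ shows that these are maximal. Dividing by the total variances gives the rounded thresholds in the table.

The last three laws are infinitely divisible (Grosswald, 1976; Steutel and van Harn, 2004). The same inequality shows that they have no Gaussian component.

The gain over OLS does not predict the rate. A gamma error with shape $a>2$ has location Fisher information $J$ with $vJ=a/(a-2)$. The efficiency factor $vJ$ for the mediator slope in Kim's comparison is therefore unbounded as $a\downarrow2$. Nevertheless, any positive allowance for confounding makes the optimal length logarithmic.

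## 4 Discussion

Under independent mediator noise, error shape can constrain unmeasured confounding, at a rate governed by the convolution factors of the mediator error. For the three non-Gaussian densities in Kim's simulations, intervals can keep root-$n$ length while allowing hidden variables to explain 90% of the mediator's residual variance. For logistic errors, allowing even 0.1% rules out every polynomial rate.

These conclusions have limits. Independence of $A$ is a substantive assumption. Coverage is uniform, but the length statements are pointwise at unconfounded laws, and their constants may be large. The interval $\widehat I_n$ establishes attainability, and we do not give an efficient algorithm for it. We have not determined the exact rate at $r=r_*$, on the exceptional set of Proposition 3(b), or for general error laws outside the stated families.

## Supplementary Material

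We write $a\lesssim b$ when $a$ is at most a constant times $b$. We use Hurwitz's theorem, Hadamard's factorization theorem, and the fact that an entire quotient of two entire functions of order at most $\rho$ has order at most $\rho$ (Levin, 1996). In particular, a zero-free entire moment generating function of order at most two is Gaussian.

### S1 Coverage and compactness

**Coverage.** Condition on the design and consider the true structure. For large $c_0$, Markov's inequality bounds the failure probability of (C1) by $\alpha/3$. The same holds for (C3), using $\mathbb E\|\mathbb P_nh-Qh\|^2\le Q\|h\|^2/n_t$ and a union bound.

For laws on $\mathbb R^2$ with bounded fourth moments, Fournier and Guillin (2015, Theorem 1) give, uniformly,

$$
\mathbb E\,\mathcal W_1(\mathbb P_n,Q)\lesssim n_t^{-1/2}\log(1+n_t).
$$

This handles (C2) and proves honesty. The checks are finitely many strict inequalities, continuous in the coefficients and in $Q$. The endpoints of $\widehat I_n$ can thus be computed over a countable dense set of candidates, so they are measurable.

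**Reduction to sequences.** Fix $\eta>0$. There are events of $P_0$-probability at least $1-\eta$ for large $n$ on which:

- $n_t\gtrsim n$, and the normalized design matrices in (C1) have eigenvalues bounded away from zero;
- the true errors satisfy (C1) and (C2), possibly with larger constants.

If $L_U$ is entire, we may also require that $\max_i|U_i|$ is bounded by a deterministic $o(\log n)$ sequence. By Markov's inequality and a union bound, we may further require that the true errors satisfy, for every $R$,

$$
\mathbb P_ne^{2R|U|}\le c_R,\qquad
\|\mathbb P_ne^{sU+i\omega W}-\mathbb E_0e^{sU+i\omega W}\|\le c_Rn^{-1/2}, \tag{S1}
$$

in the norm used for $h_{R,3}$.

On these events, (C1) places the coefficients of $m$ and $q_t$ for any retained candidate within $O(n^{-1/2})$ of the truth. Its residuals therefore differ from the true errors by $O(n^{-1/2})$ uniformly. By (C2),

$$
\mathcal W_1(Q,Q_0)\lesssim n^{-1/3}, \tag{S2}
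$$

where $Q_0$ is the true error law. All slopes are bounded, because $\operatorname{Var}(W)\ge b^2\operatorname{Var}(A)\ge b^2(1-r)/K$.

To prove a length bound $\varepsilon_n\ge n^{-1/2}$, it now suffices to exclude sequences of data sets in these events, with retained candidates, for which $|b_n-b^0|/\varepsilon_n\to\infty$.

Consider such a sequence. Put $d_n=b_n-b^0$ and $V_n=W_n-b^0U_n$. Under the candidate,

$$
(U_n,V_n)=(A_n,d_nA_n)+(C_n,Z_n),\qquad A_n\perp\!\!\!\perp(C_n,Z_n), \tag{S3}
$$

with $Z_n=d_nC_n+E_n$. By Jensen's inequality, all these variables have bounded fourth moments. Passing to a subsequence, $A_n$ and $C_n$ converge weakly, with their first two moments, to $A$ and $C$. By (S2), $(A,C)$ is an $r$-split of $U$. Below, $U$ and $V$ without subscripts have their $P_0$ laws.

### S2 The logarithmic upper bound

We prove Proposition 1(a). Suppose $|d_n|\sqrt{\log n}\to\infty$. We show that $A$ is Gaussian, which contradicts $\operatorname{Var}(A)\ge(1-r)v>v_G$.

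**An approximate factorization.** Take $\ell=c_1\sqrt{\log n}$ with $c_1$ large. Since $V$ is sub-Gaussian, (S2) gives $\Pr(|V_n|>\ell/2)\lesssim n^{-1/3}$. The summands $d_nA_n$ and $Z_n$ are independent and have bounded variances, so

$$
\Pr(|d_nA_n|>\ell)+\Pr(|Z_n|>\ell)\lesssim n^{-1/3}.
$$

Define

$$
L_n(s)=\mathbb E\{e^{sA_n};|d_nA_n|\le\ell\},\qquad
N_n(\xi,u)=\mathbb E\{e^{i\xi C_n+uZ_n};|Z_n|\le\ell\}.
$$

Let $\xi\in[-1,1]$, and let $u$ be complex with $|u|\le c_2\sqrt{\log n}$. For small $c_2$, the function $e^{i\xi x+uy}\chi_\ell(y)$ has supremum and Lipschitz constant $O(n^{1/12})$. Its cutoff equals one when both truncation events hold. Under $P_0$, Cauchy–Schwarz shows that removing the cutoff costs $O(n^{-1/8})$. Applying (S2) and (S3) gives, uniformly,

$$
L_n(i\xi+d_nu)N_n(\xi,u)=L_U(i\xi)L_V(u)+O(n^{-1/8}). \tag{S4}
$$

**Growth of $L_A$.** For real $u$, we have $L_V(u)\ge1$ and $|N_n(\xi,u)|\le N_n(0,u)$. Dividing (S4) by its version at $\xi=0$ yields

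$$
\frac{|L_n(x+i\xi)|}{L_n(x)}\ge|L_U(i\xi)|-o(1). \tag{S5}
$$

This holds uniformly over $|\xi|\le1$ and the expanding range $|x|\le c_2|d_n|\sqrt{\log n}$.

The left side of (S5) is the modulus of the characteristic function of $\pi_{n,x}$, the truncated law of $A_n$ tilted by $e^{xa}$. Apply the usual characteristic-function tail inequality to the difference of two independent draws from $\pi_{n,x}$. It gives a constant $D$ such that, for large $n$ and every $x$ in the range, some interval $J_x$ of length $D$ has $\pi_{n,x}(J_x)\ge0.9$.

These intervals cannot move quickly. Choose $\epsilon>0$ with $0.81e^{-3D\epsilon}\ge0.6$, and let $J_x^+$ extend $J_x$ by $D$ on each side. Suppose $|x'-x|\le\epsilon$ and $\pi_{n,x'}(J_x)>0.1$. Then $J_{x'}$ meets $J_x$, so $\pi_{n,x'}(J_x^+)\ge0.9$. Comparing the two tilts on $J_x^+$ gives

$$
\pi_{n,x'}(J_x)\ge0.9\,e^{-3D\epsilon}\,\frac{\pi_{n,x}(J_x)}{\pi_{n,x}(J_x^+)}\ge0.6 .
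$$

The continuous function $x'\mapsto\pi_{n,x'}(J_x)$ thus avoids $(0.1,0.6)$ for $|x'-x|\le\epsilon$. It is at least $0.9$ at $x'=x$, so it stays at least $0.6$. Hence $J_x$ and $J_{x'}$ intersect whenever $|x'-x|\le\epsilon$.

The interval $J_0$ stays bounded by tightness. It follows that $J_x\subset[-c(1+|x|),c(1+|x|)]$ for a constant $c$, and therefore

$$
0.9\,L_n(x)\le\exp\{c|x|(1+|x|)\}.
$$

Consequently $L_n\to L_A$ locally uniformly on $\mathbb C$, and $L_A$ is entire of order at most two.

**Absence of zeros.** Suppose $L_A(z)=0$, so that $z\ne0$. Hurwitz's theorem gives zeros $z_n\to z$ of $L_n$. Choose $0<\xi_0<\min(1,|z|/2)$ such that $|L_U(i\xi)|\ge1/2$ on $[0,\xi_0]$.

Put $F_n(\zeta)=L_V(\zeta/d_n)$. Taking $u=(z_n-i\xi)/d_n$ in (S4) shows that $|F_n|\lesssim n^{-1/8}$ on the segment $[z_n,z_n-i\xi_0]$. Also $F_n(0)=1$, and $\log|F_n|\lesssim d_n^{-2}$ on the disc $|\zeta|\le2|z|+1$.

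In this disc slit along the segment, the harmonic measure of the segment from $0$ is bounded away from zero. The two-constants theorem (Ransford, 1995) then gives

$$
0=\log|F_n(0)|\le-c\log n+c'd_n^{-2}
$$

for positive constants $c,c'$. This contradicts $d_n^2\log n\to\infty$. Thus $L_A$ has no zeros, and $A$ is Gaussian. ∎

### S3 The polynomial upper bound

We prove Proposition 1(b). By (3), the limiting split has a point $z$ with $\operatorname{ord}_zL_A=p\ge1$ and $\operatorname{ord}_zL_C=j-1$, where $1\le j\le k$. Fix an integer $R>|z|+|b^0|+\sup_n|d_n|+3$, and put $\ell=(\log n)/(40R)$.

**Truncation.** For large $n$, all candidate mediator residuals are smaller than $\ell/2$ in absolute value. Check (C3) for $h_{R,1}$ then gives $(Qh_{R,1})^2\lesssim(Qh_{R,1}+n^{-1})/n$, so $Qh_{R,1}\lesssim n^{-1}$. By independence and Chebyshev's inequality,

$$
\Pr(|A_n|>\ell)+\Pr(|C_n|>\ell)\lesssim n^{-1}. \tag{S6}
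$$

Since $h_{R,2}\lesssim n^{1/10}$, (C3) and (S1) give $Qh_{R,2}\lesssim1$. Restrict this expectation to $|A_n|\le\ell$ and to a fixed bounded range of $C_n$ having probability at least $1/2$. This shows that $\mathbb E\{e^{2R|A_n|};|A_n|\le\ell\}\lesssim1$. Hence

$$
L_n(s):=\mathbb E\{e^{sA_n};|A_n|\le\ell\}\longrightarrow L_A(s)
$$

uniformly on $|s|\le R$.

We also have $Q\|h_{R,3}\|^2\lesssim Qh_{R,2}\lesssim1$. By (C3), (S1) and the uniform closeness of the residuals,

$$
\|Qh_{R,3}-\mathbb E_0e^{sU+i\omega W}\|\lesssim n^{-1/2}.
$$

For each $\omega$, this difference is analytic in $s$. Its $L^2$ norm on $|s|\le R$ therefore controls its supremum on $|s|\le R-1$.

Replace $s$ by $s-i\omega b^0$ to pass from $W$ to $V$. By (S6), replacing $\chi_\ell(U_n)$ with the indicator of $\{|A_n|\le\ell,|C_n|\le\ell\}$ costs $O(n^{-19/20})$. With $N_n(s,\omega)=\mathbb E\{e^{sC_n+i\omega Z_n};|C_n|\le\ell\}$, we obtain

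$$
\sup_{|s|\le R-|b^0|-1}\big|L_n(s+i\omega d_n)N_n(s,\omega)-L_U(s)L_V(i\omega)\big|\le e_n(\omega), \tag{S7}
$$

where $\int_{-1}^1e_n(\omega)^2\,d\omega\lesssim n^{-1}$.

**A divided difference.** By Hurwitz's theorem, $L_n$ has zeros $z_{n,1},\ldots,z_{n,p}$, counted with multiplicity, that converge to $z$. Define

$$
D_n(w)=\frac1{2\pi i}\oint_{|s-z|=1}\frac{L_U(s-w)}{\prod_{a=1}^p(s-z_{n,a})}\,ds .
$$

The same integral with numerator $L_n(s)N_n(s-i\omega d_n,\omega)$ vanishes, because its integrand is entire. Thus (S7) implies

$$
|L_V(i\omega)|\,|D_n(i\omega d_n)|\lesssim e_n(\omega). \tag{S8}
$$

Locally uniformly, $D_n(w)\to L_U^{(p-1)}(z-w)/(p-1)!$. Since $\operatorname{ord}_zL_U=p+j-1$, this limit has a zero of order exactly $j$ at $w=0$. On a fixed small disc, dividing out the $j$ nearby zeros of $D_n$ gives $|D_n(w)|\gtrsim|P_n(w)|$ for a monic polynomial $P_n$ of degree $j$.

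Choose $\omega_0\in(0,1]$ so that, for $|\omega|\le\omega_0$, the point $i\omega d_n$ lies in this disc and $|L_V(i\omega)|\ge1/2$. The polynomial $\omega\mapsto P_n(i\omega d_n)$ has leading coefficient $(id_n)^j$. Equivalence of norms on polynomials of degree at most $j$, followed by (S8), gives

$$
|d_n|^{2j}\lesssim\int_{-\omega_0}^{\omega_0}|P_n(i\omega d_n)|^2\,d\omega\lesssim n^{-1}.
$$

Therefore $|d_n|\lesssim n^{-1/(2k)}$, as required.

**Finiteness of the index.** Suppose $U$ is sub-Gaussian and $k(r)=\infty$. Take $r$-splits $(A_m,C_m)$ with $\iota(A_m,C_m)\to\infty$. A subsequence converges to an $r$-split $(A,C)$. Since $L_{A_m}\le L_U$ on the real line, $L_{A_m}\to L_A$ locally uniformly.

If $L_A(z)=0$, then Hurwitz's theorem and the discreteness of the zeros of $L_U$ force $L_{A_m}(z)=0$ for large $m$. This gives $\iota(A_m,C_m)\le\operatorname{ord}_zL_U$, a contradiction. Hence $L_A$ is zero-free of order at most two. So $A$ is Gaussian, and $r\ge r_*$. ∎

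### S4 Reduction for the lower bounds

Suppose that, for small $d>0$, we have an $r$-split $(A,C)$ and variables $Z_d$ with the following properties:

- $(C,Z_d)$ is independent of $A$, and the $Z_d^4$ are uniformly integrable;
- the squared Hellinger distance between the laws of $(U,dA+Z_d)$ and $(U,G)$ is at most $h(d)$, where $h(d)\to0$.

Write $V=\vartheta G+V_0$ with $\vartheta>0$ and $V_0$ independent. In arm $t$, replace $V$ by $\vartheta(dA+Z_d)+V_0$, absorbing its mean into the intercept of $q_t$. Leave everything else unchanged.

The result satisfies (1) and (2) with slope $b^0+\vartheta d$. Its structural outcome error is $\vartheta(Z_d-dC)+V_0$, after centering. The moments up to order four converge to those under $P_0$, so this is a structure for small $d$. Its indirect effect differs from the original one by $\beta_2\vartheta d$.

The two $n$-sample laws are within total variation distance $\sqrt{nh(d)}$. An honest interval must cover the respective effect under each law, and so

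$$
P_0\{|I_n|<|\beta_2|\vartheta d\}\le2\alpha+\sqrt{nh(d)}. \tag{S9}
$$

**Proof of Proposition 2(a).** The choice $A=U$, $C=0$, $Z_d=G$ gives $h(d)\lesssim d^2$, which proves the first claim.

For the second, let $A_G\sim N(0,a)$ and $C_G\sim N(0,\tau)$ be independent, with $\tau>0$. For small $d$, set

$$
Z_{G,d}=-d\,\frac a\tau\,C_G+\{1-d^2(a+a^2/\tau)\}^{1/2}G. \tag{S10}
$$

Then $dA_G+Z_{G,d}$ is standard normal and uncorrelated with $A_G+C_G$, hence independent of it.

If $r>r_*$, then $U$ has a Gaussian component of variance greater than $(1-r)v$. Split it as $A_G+C_G$ with $a=(1-r)v$. Take $A=A_G$, and put the rest of $U$ in $C$. Now (S9) holds with $h(d)=0$ for a fixed $d>0$. ∎

### S5 The polynomial lower bound

We prove Proposition 2(b). Choose an $r$-split with $\iota(A,C)\ge j$ in which $C$ has a Gaussian component, of variance $\epsilon>0$ say. For $0\le a<j$, define

$$
T_a(s)=\frac{L_C(s)}{a!}\,\frac{\partial^a}{\partial w^a}\frac{L_A(s)}{L_A(s+w)}\bigg|_{w=0}.
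$$

The derivative has poles only at zeros of $L_A$, of order at most $a$. Since $L_C$ vanishes there to order at least $j-1$, each $T_a$ is entire.

**Lemma S1.** There are real functions $H_0=1,H_1,\ldots,H_{j-1}$ such that $\mathbb E\{H_a(C)e^{sC}\}=T_a(s)$ and every moment of $H_a(C)$ is finite.

*Proof.* The functions $L_A$ and $L_C$ have order at most two, and their zeros are among those of $L_B$. Hadamard's theorem gives

$$
L_C(s)=e^{\tau s^2/2}\Pi_C(s),\qquad L_A(s)=e^{\tau's^2/2}\Pi_A(s),
$$

where $\tau,\tau'$ are real and $\Pi_A,\Pi_C$ have order less than some $\gamma\in(1,2)$. Comparing orders shows that $\tau+\tau'=\sigma^2$ and $\Pi_A\Pi_C=L_B$. For real $x$, the bound $L_B(x)\ge1$ then gives

$$
\Pi_C(x)\gtrsim e^{-|x|^\gamma}. \tag{S11}
$$

Moreover $\tau\ge\epsilon$, because $L_C(x)\ge e^{\epsilon x^2/2}$.

The entire function $e^{-\tau s^2/2}T_a(s)$ is a quotient of entire functions of order less than $\gamma$, so it too has order less than $\gamma$. Thus $T_a$ is the bilateral Laplace transform of a real function $f_a$. Inverting along the line $\operatorname{Re}s=x/\tau$ gives

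$$
|f_a(x)|\le\exp\{-x^2/(2\tau)+O(1+|x|^\gamma)\}. \tag{S12}
$$

Here $f_0$ is the density of $C$, which is positive and continuous. We need a matching lower bound for it.

By (S11), as $|x|\to\infty$,

$$
\int f_0(y)e^{xy/\tau}\,dy\ge\exp\{x^2/(2\tau)-O(|x|^\gamma)\}.
$$

Fix $\eta>0$. By (S12), the region $|y-x|>\eta|x|$ contributes a negligible part of this integral. For large $|x|$, some $y$ with $|y-x|\le\eta|x|$ must therefore satisfy

$$
f_0(y)\ge\exp\{-(1+3\eta)x^2/(2\tau)\}.
$$

The density $f_0$ is a mixture of $N(c,\epsilon)$ densities. For every $c$,

$$
(x-c)^2\le(1+\eta)(y-c)^2+(1+\eta^{-1})(x-y)^2 .
$$

Integrating over $c$ and applying Jensen's inequality gives

$$
f_0(x)\gtrsim f_0(y)^{1+\eta}\exp\{-(\eta+\eta^2)x^2/(2\epsilon)\}.
$$

As $\eta$ is arbitrary, $f_0(x)\ge\exp\{-x^2/(2\tau)-o(x^2)\}$. Hence $H_a=f_a/f_0$ satisfies $|H_a(x)|\le e^{o(x^2)}$. By (S12) for $f_0$, all its moments are finite. ∎

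**Construction.** Let $\phi$ be the standard normal density and $\mathrm{He}_a=(-1)^a\phi^{(a)}/\phi$. Consider the signed conditional density

$$
\psi_d(z\mid C)=\phi(z)\sum_{a<j}d^aH_a(C)\mathrm{He}_a(z),
$$

which integrates to one. The signed law of $(U,dA+Z)$ that it induces, denoted by $\mu_d$, has density

$$
\mathbb E\{\psi_d(y-dA\mid C)\mid U\}/\phi(y) \tag{S13}
$$

relative to the law of $(U,G)$. For $1\le l<j$, the coefficient of $d^l$ in (S13) is

$$
\mathrm{He}_l(y)\,\mathbb E\Big\{\sum_{a=0}^l\frac{A^{l-a}H_a(C)}{(l-a)!}\ \Big|\ U\Big\}.
$$

Multiply the conditional expectation by $e^{sU}$ and take expectations. The result is

$$
\sum_{a=0}^l\frac{L_A^{(l-a)}(s)\,T_a(s)}{(l-a)!}.
$$

This is the coefficient of $w^l$ in the product of $L_A(s+w)$ and $L_C(s)L_A(s)/L_A(s+w)$, so it is zero. By uniqueness of transforms, the terms of orders $1,\ldots,j-1$ in (S13) vanish.

Before conditioning on $U$, the Taylor remainder is at most $d^je^{d|Ay|}$ times a polynomial in $|A|$, $|y|$ and the $|H_a(C)|$. The variable $A$ is sub-Gaussian. By Lemma S1, (S13) therefore equals $1+O(d^j)$ in $L^2$ under the law of $(U,G)$.

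It remains to restore positivity. Let $Z_d$ have conditional density proportional to the positive part of $\psi_d(\cdot\mid C)$, independently of $A$. The normalizing constant is at least one, so $Z_d$ has bounded eighth moments. Since $(1+x)_-\le|x|^{2j}$, the expected negative mass of $\psi_d$ is $O(d^{2j})$. The actual law of $(U,dA+Z_d)$ is thus within $O(d^{2j})$ of $\mu_d$ in total variation.

For $p\ge0$ and real $x$,

$$
(\sqrt p-1)^2\le2|p-(1+x)|+2x^2 .
$$

Apply this with $p$ the actual density ratio and $1+x$ equal to (S13). It gives $h(d)\lesssim d^{2j}$. Taking $d$ to be a small multiple of $n^{-1/(2j)}$ in (S9) completes the proof. ∎

### S6 The logarithmic lower bound

We prove Proposition 2(c). The construction rests on the following positivity estimate.

**Lemma S2.** Fix $\theta,D>0$. There are constants $c,c'>0$ such that, for all small $d>0$, all integers $0\le m\le c/d^2$ and all $x_1,\ldots,x_m\in[-D,D]$, the signed density

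$$
\psi=\phi*\{(1+\theta)\delta_0-\theta\delta_{dx_1}\}*\cdots*\{(1+\theta)\delta_0-\theta\delta_{dx_m}\} \tag{S14}
$$

satisfies $\int\psi_-\le2e^{-c'/d^2}$. Here $\delta_x$ is the point mass at $x$.

*Proof.* The Laplace transform of $\psi$ is $e^{\zeta^2/2}P(\zeta)$, where

$$
P(\zeta)=\prod_{l=1}^m(1+\theta-\theta e^{dx_l\zeta}).
$$

Choose $\eta>0$ so that every factor is within $1/2$ of one on the square $|\operatorname{Re}\zeta|,|\operatorname{Im}\zeta|\le\eta/d$. There, $\Lambda=\log P$ is analytic, with $|\Lambda'|\lesssim md$ and $|\Lambda''|\lesssim md^2$.

For small $c$, we have $|\Lambda'|\le\eta/(2d)$ on the square. Every real $z$ with $|z|\le\eta/(2d)$ can then be written as $z=a+\Lambda'(a)$ for some real $|a|\le\eta/d$. Inversion along $\operatorname{Re}\zeta=a$ gives

$$
\psi(z)=\frac{e^{-za+a^2/2}P(a)}{2\pi}\int e^{-y^2/2-iy\Lambda'(a)}\,\frac{P(a+iy)}{P(a)}\,dy .
$$

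For $|y|\le\eta/d$, the integrand is $\exp\{-y^2/2+O(cy^2)\}$. For every $y$, the ratio $|P(a+iy)|/P(a)$ is at most $e^{O(m)}$. The range $|y|>\eta/d$ therefore contributes at most $\exp\{(O(c)-\eta^2/2)/d^2\}$ for small $d$.

For small $c$, the integral is $\sqrt{2\pi}+O(c)+o(1)$ as $d\to0$. Hence $\psi(z)>0$ for $|z|\le\eta/(2d)$. Finally, expanding (S14) gives

$$
\int_{|z|>\eta/(2d)}|\psi|\le(1+2\theta)^m\Pr\{|G|>\eta/(2d)-mdD\}.
$$

After decreasing $c$ if necessary, this is at most $2e^{-\eta^2/(64d^2)}$. ∎

**Choice of split.** By the Lévy–Khintchine representation, $U$ is the sum of three independent centered variables:

- a Gaussian variable, possibly zero;
- a centered compound Poisson variable with intensity $\lambda$ and jump law $\nu$ supported in some $[-D,D]$;
- a remainder with variance at most $rv/2$.

To obtain this, restrict the Lévy measure to $1/D\le|x|\le D$ with $D$ large.

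Put $\kappa=1-r/2$. Assign to $A$ the fraction $\kappa$ of the Gaussian variance and of the Poisson intensity, and assign everything else to $C$. Then $\operatorname{Var}(A)\ge\kappa^2v\ge(1-r)v$, so this is an $r$-split. Let $A_P$ and $C_P$ denote the two Poisson parts before centering.

**Exact signed cancellation.** Set $\theta=\kappa/(1-\kappa)$. Given the jumps $x_1,\ldots,x_m$ of $C_P$, give $Z_P$ the signed density (S14). The signed law of $(C_P,Z_P)$ has Laplace transform

$$
\exp\Big\{\frac{u^2}2+\lambda\int(e^{sx}-1)\,\nu(\mathrm dx)-\kappa\lambda\int(e^{(s+du)x}-1)\,\nu(\mathrm dx)\Big\}.
$$

Convolution with the law of $(A_P,dA_P)$ cancels the last term. The resulting signed law of $(A_P+C_P,\ dA_P+Z_P)$ is exactly the law of $(A_P+C_P,G)$.

**Restoring positivity.** Replace each conditional density by its normalized positive part. This leaves the law of $C_P$ unchanged. It changes the signed joint law in $L^1$ by twice the expected negative mass.

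Lemma S2 controls the terms with $m\le c/d^2$. The number $m$ of jumps is Poisson, so the other terms contribute at most

$$
\mathbb E\{(1+2\theta)^m;\ m>c/d^2\}\le e^{-c/d^2}\,\mathbb E\big[\{e(1+2\theta)\}^m\big]\lesssim e^{-c/d^2}.
$$

The total variation error is therefore $O(e^{-c''/d^2})$ for some $c''>0$. The modified $Z_P$ has bounded eighth moments, since $\mathbb E\{(1+2\theta)^m(1+m)^8\}<\infty$.

Treat the Gaussian parts exactly and independently by (S10), taking $Z_{G,d}=G$ if they are absent. Put $Z=Z_P+Z_{G,d}+d\,\mathbb EA_P$. Then $(C,Z)$ is independent of $A$, and the law of $(U,(dA+Z)/\sqrt2)$ is within $O(e^{-c''/d^2})$ of that of $(U,G)$ in total variation.

The reduction of Section S4 now applies with $h(d/\sqrt2)\lesssim e^{-c''/d^2}$. For $d^2=c''/(2\log n)$ we have $nh(d/\sqrt2)\to0$, and (S9) proves the result. ∎
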